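# The price of an unknown state factor in uniform estimation of a Hölder continuous diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a diffusion with dispersion coefficient $s_0(t)f_0(X_t)$, observed at $n$ equidistant times in $[0,1]$. Both factors are bounded away from zero and infinity, $f_0(0)=1$, and $s_0$ is Hölder continuous of order $0<\lambda\le1$. Gugushvili, van der Meulen, Schauer and Spreij estimate $s_0$ when $f_0$ is known. In that case the best rate in the supremum norm is $(n/\log n)^{-\lambda/(2\lambda+1)}$. We find the minimax rate when $f_0$ is unknown and the $r$th derivative of $\log f_0^2$ is bounded by $A_r^r$, for any nondecreasing sequence $A_r\in[1,\infty]$ with $A_3<\infty$. The rate for known $f_0$ survives if and only if $\log A_r=O(r^{2\lambda})$. With any finite number of derivatives, at least three, the rate is the slower $n^{-\lambda/(2\lambda+1)}\sqrt{\log n}$. The obstruction sits at the time when the path attains its maximum. A two-step inverse gamma histogram posterior, tuned to $\lambda$ and $(A_r)$, attains the lower bound.

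## 1. Introduction

### 1.1. Problem description

Suppose that we observe $X_{i/n}$, $i=0,\dots,n$, where
$$
dX_t=b_0(t,X_t)\,dt+s_0(t)f_0(X_t)\,dW_t,\qquad X_0=0,\quad t\in[0,1].\tag{1}
$$
Gugushvili, van der Meulen, Schauer and Spreij (2017), henceforth GMSS, construct a conjugate histogram posterior for $s_0^2$ when $f_0\equiv1$. They point out that a change of variables covers any regular $f_0$, provided that it is known. Their analysis of exchange rates then sets a purely time-dependent volatility against a purely state-dependent one. Model (1) with both factors unknown contains the two competitors.

For $\lambda$-Hölder $s_0$, GMSS prove the contraction rates
$$
\varepsilon_n=n^{-\lambda/(2\lambda+1)}
$$
in $L_2$ and $n^{-\lambda/(2\lambda+2)}$ in the supremum norm. Their simulations suggest that the second rate can be improved to $(n/\log n)^{-\lambda/(2\lambda+1)}$. We ask how much must be known about $f_0$ for this improvement to be possible, by any method.

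### 1.2. Related literature

A time-dependent diffusion coefficient was studied by Genon-Catalot et al. (1992), Hoffmann (1997) and Soulier (1998). Kristensen (2010) obtained uniform rates of order $\varepsilon_n$, up to a logarithm, for a kernel estimator. Optimal uniform rates for histogram posteriors in density estimation go back to Giné and Nickl (2011) and Castillo (2014). For a state-dependent coefficient, see Florens-Zmirou (1993), Hoffmann (1999) and Ella-Mintsa (2025). The minimax results there for a single path concern a fixed set of states.

Products of a time factor and a power of the state appear in Fan et al. (2003) and Dokuchaev (2015). Vogt (2012) separates time from state in locally stationary regression, where states are revisited in every time window. This does not happen in (1). We are not aware of a minimax result in the supremum norm for the time factor in (1) with $f_0$ unknown.

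Several ingredients of our proofs are borrowed. The removal of the drift by Girsanov's theorem follows GMSS. The lower bound is a variant of the van Trees argument; see Gill and Levit (1995). Our estimator of $f_0$ uses the covariation of the process and its volatility, as in the leverage estimators of Wang and Mykland (2014). Its analysis involves the gaps between the ordered values of a random walk. These were studied by Schehr and Majumdar (2012), although we need different estimates and prove them below.

### 1.3. Approach and results

Suppose that the $r$th derivative of $\log f_0^2$ is bounded by $A_r^r$, with $A_r\ge1$ nondecreasing and $A_3<\infty$. Under Assumption 1 below, we show that the minimax rate for $s_0^2$ in the supremum norm is
$$
\rho_n=\varepsilon_n\max\big\{(\log n)^{\lambda/(2\lambda+1)},\ \Lambda_n^{1/2}\big\},
\qquad
\Lambda_n=\inf_{r\ge1}\Big(\log A_r+\frac{\log n}{r}\Big).\tag{2}
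$$
The first term is the rate for known $f_0$. The second is the cost of not knowing it. This cost dominates for every finite order of smoothness, however large, and also for some classes of infinitely differentiable functions. The exact threshold is a growth of the derivative bounds like $\exp(Cr^{2\lambda+1})$.

For the lower bound we perturb $\log f_0^2$ by a logarithmic peak placed at the observed maximum of the path, and hide the perturbation in $s_0$. The perturbation depends on the data, so we apply it to the posterior density rather than to a fixed pair of hypotheses. For the upper bound we estimate the slope of $\log f_0^2$ on short blocks, integrate the slopes in space, and pass the rescaled increments to the GMSS posterior. With their number of bins, this procedure also retains their $L_2$-rate $\varepsilon_n$.

### 1.4. Organisation of this paper

Section 2 describes the model and the procedure. Section 3 states the results and Section 4 proves them. Two technical lemmas are proved in Appendix A.

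### 1.5. Frequently used notation

We write $t_i=i/n$, $Y_i=X_{t_i}-X_{t_{i-1}}$ and $\varepsilon=\varepsilon_n$, and denote the data by $\mathcal X_n$. The Euclidean norm is $\|\cdot\|$. Positive constants $c,C$ may change from line to line. Constants and $O_P$-terms are uniform over the parameters allowed by Assumption 1, and $n$ is taken large.

## 2. Assumptions and Bayesian setup

Put $s_0^2=e^{a}$ and $f_0^2=e^{g}$.

**Assumption 1.** Fix $K,L>0$, $\lambda\in(0,1]$ and $1\le A_1\le A_2\le\dots\le\infty$ with $A_3<\infty$.

(a) The drift is measurable, $|b_0(t,x)|\le K(1+|x|)$ and $|b_0(t,x)-b_0(t,y)|\le K|x-y|$.

(b) $\|a\|_\infty\le K$ and $|a(t)-a(u)|\le L|t-u|^\lambda$.

(c) $g(0)=0$ and $\|g\|_\infty\le K$. Whenever $A_r<\infty$, we have $g\in C^r(\mathbb R)$ and $\|g^{(r)}\|_\infty\le A_r^r$.

The condition $g(0)=0$ fixes the constant that could otherwise be moved between the factors. Our procedure has three stages.

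**Local slopes.** Let $m=\lfloor\varepsilon^{-2}\rfloor$, $h=m/n$ and $N=\lfloor n/m\rfloor$. Then
$$
\varepsilon\asymp m^{-1/2}\asymp h^\lambda,\qquad h\le C\varepsilon,\qquad n^{-1/2}\asymp\varepsilon\sqrt h .
$$
Divide the increments into $N$ consecutive blocks of size $m$, the last block absorbing the remainder. Let $X_k^-$ and $X_k^+$ be the values of $X$ at the two ends of block $k$. We *retain* the block if $|X_k^+-X_k^-|\le\sqrt h$, and then call $z_k=(X_k^-+X_k^+)/2$ its *node*.

For vectors indexed by a block, let $\langle\mathbf u,\mathbf v\rangle$ be the average of $u_iv_i$, and $|\mathbf u|^2=\langle\mathbf u,\mathbf u\rangle$. Let $\mathsf P$ be the orthogonal projection that removes affine functions of $i$. With $\mathbf x=(X_{t_i})$ and $\mathbf y=(Y_i^2)$, set
$$
\hat\gamma_k=\frac{\langle\mathsf P\mathbf x,\mathbf y\rangle}{|\mathsf P\mathbf x|^2\,\langle\mathbf 1,\mathbf y\rangle}.
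$$
This estimates $g'(z_k)$.

**Integration and extrapolation.** We define an orthogonal projection $\mathsf A$ on vectors indexed by the retained blocks. If $\lambda\ge1/2$, it is the identity. If $\lambda<1/2$, it replaces each entry by the average over the retained blocks whose starting values $X_k^-$ lie in the same cell $[j\varepsilon,(j+1)\varepsilon)$. Let $k(y)$ be the index of the node nearest to $y$, and put
$$
\hat g(x)=\int_0^x(\mathsf A\hat\gamma)_{k(y)}\,dy .
$$

Since $A_r$ is nondecreasing, we can choose $r_n\le\lceil\log n\rceil$ with $\log A_{r_n}+r_n^{-1}\log n\le\Lambda_n+1$. Set
$$
\delta_0=e^{-\Lambda_n-1}/\log^2n,\qquad \delta_1=\delta_0/(4r_n^2).
$$
Let $X_{\min}$ and $X_{\max}$ be the extreme observations. Put $\tilde g=\hat g$ on $[X_{\min}+\delta_1,X_{\max}-\delta_1]$. On $(X_{\max}-\delta_1,X_{\max}]$, let $\tilde g$ be the polynomial of degree less than $r_n$ that best approximates $\hat g$ uniformly on $[X_{\max}-\delta_0,X_{\max}-\delta_1]$. Treat the lower end in the same way. If one of these definitions fails, which has probability tending to zero, put $\tilde g=0$.

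**Posterior.** Divide $[0,1]$ into $N'=\lfloor n/m'\rfloor$ bins of $m'$ increments, the last again absorbing the remainder. Let $m_j'$ be the size of bin $j$. As in GMSS, let $s^2$ equal $\theta_j$ on bin $j$, with independent $\mathrm{IG}(\alpha,\beta)$ priors for fixed $\alpha,\beta>0$. We apply their pseudo-likelihood to the rescaled increments. Under the resulting posterior $\Pi_n(\cdot\mid\mathcal X_n)$, the $\theta_j$ are independent and
$$
\theta_j\sim\mathrm{IG}\big(\alpha+m_j'/2,\ \beta+n\tilde Z_j/2\big),\qquad
\tilde Z_j=\sum_{i\in\text{bin }j}Y_i^2e^{-\tilde g(X_{t_i})}.
$$

## 3. Asymptotic theory

### 3.1. Generalities

Let $\mathbb P=\mathbb P_{b_0,a,g}$ be the law of (1). Put $F(x)=\int_0^x dy/f_0(y)$ and $\Phi=F^{-1}$. Let $\mathbb Q=\mathbb Q_{a,g}$ be the law of
$$
X_t=\Phi(B_t),\qquad B_t=\int_0^ts_0\,dW .
$$
Under $\mathbb Q$, the increments of $B$ are $\sqrt{V_i}\,\xi_i$, where $V_i=\int_{t_{i-1}}^{t_i}e^a$ and the $\xi_i$ are independent standard normal. The next proposition allows us to work under $\mathbb Q$.

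**Proposition 1.** *For each $\varkappa>0$ there is $C$ such that $\mathbb P(E)\le\varkappa+C\,\mathbb Q(E)^{1/2}$ for all events $E$ and all parameters satisfying Assumption 1. The events may involve independent auxiliary randomness.*

### 3.2. Minimax and posterior contraction rates

Assumption 1 is in force, and $\rho_n$ is given by (2).

**Theorem 1.** *For each $\varkappa>0$ there is $c>0$ such that, for all large $n$, every drift $b_0$ and every possibly randomised estimator $\hat s^2$,*
$$
\sup_{a,g}\ \mathbb P_{b_0,a,g}\big(\|\hat s^2-s_0^2\|_\infty\ge c\rho_n\big)\ge1-\varkappa .
$$

The drift may be known to the estimator. A posterior draw is a randomised estimator, so the theorem also limits the contraction rate of every prior.

**Theorem 2.** *Let $M_n\to\infty$. If $N'\asymp(n/\log n)^{1/(2\lambda+1)}$, then*
$$
\sup_{b_0,a,g}\mathbb E_{b_0,a,g}\,\Pi_n\big(\|s^2-s_0^2\|_\infty\ge M_n\rho_n\mid\mathcal X_n\big)\to0 .
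$$
*If $N'\asymp n^{1/(2\lambda+1)}$, the same holds with the $L_2$-norm and the rate $\varepsilon_n$. In each case the posterior mean attains the same rate in probability.*

**Corollary 1.** *The minimax rate in the supremum norm is $\rho_n$. In particular:*

(a) *It is of order $(n/\log n)^{-\lambda/(2\lambda+1)}$ if and only if $\log A_r=O(r^{2\lambda})$.*

(b) *If $A_r=\infty$ for some $r$, it is of order $\varepsilon_n\sqrt{\log n}$.*

(c) *If the derivative bounds are $A_r^r=\exp(r^p)$ with $p>1$, it is of order $\varepsilon_n(\log n)^q$, where $q=\max\{\lambda/(2\lambda+1),\,(p-1)/(2p)\}$.*

### 3.3. Discussion

*Remark 1.* The following heuristic explains (2); it is not used in the proofs. The data reveal $g'(x)$ in white noise of variance $\varepsilon_n^2/L^x$, where $L^x$ is the local time of the path. Hence $g(x)$ is known with variance $\varepsilon_n^2\int_0^x dy/L^y$. The local time vanishes roughly linearly at the maximum, so this integral diverges logarithmically there. Smoothness cuts the divergence off only at distance about $e^{-\Lambda_n}$. An error in $g$ at the maximum becomes an error in $a$ at the time of the maximum.

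*Remark 2.* If $g$ is known, Step 1 in the proof of Theorem 1 and the last step in the proof of Theorem 2, with $\tilde g=g$, give the minimax rate $(n/\log n)^{-\lambda/(2\lambda+1)}$. This confirms the improvement suggested by the simulations of GMSS. The loss for unknown $g$ is not caused by our normalisation: all parameters used in the lower bound satisfy $s_0(0)=f_0(0)=1$.

*Remark 3.* Our procedure depends on $\lambda$ and $(A_r)$, and we make no claim about adaptation or about the coverage of credible sets. The lower bound passes to any larger class of state factors. The upper bound uses three derivatives of $g$.

## 4. Proofs

**Proof of Proposition 1.** By Itô's formula, $\mathbb Q$ is the law of (1) with the bounded drift $\frac12s_0^2f_0f_0'$. By linear growth, there is $R$ with $\mathbb P(\sup|X|\ge R)\le\varkappa$. Until the exit from $(-R,R)$, the two drifts are bounded and the dispersion coefficient is bounded below. The Girsanov density at the exit time therefore has a bounded second moment under $\mathbb Q$. Apply the Cauchy–Schwarz inequality. ∎

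**Proof of Theorem 1.** By Proposition 1 and Jensen's inequality, it suffices to find priors under which the average $\mathbb Q$-probability of an error below $c\rho_n$ is arbitrarily small for small $c$. We treat the two terms in (2) separately.

*Step 1: the first term.* Let $h_1=(\log n/n)^{1/(2\lambda+1)}$. Take $g=0$ and
$$
a_j(t)=c_1(h_1-|t-2jh_1|)_+^\lambda,\qquad 1\le j\le1/(2h_1),
$$
with $c_1$ small. The functions $e^{a_j}$ are $c_1h_1^\lambda$-separated. The Kullback–Leibler divergence of the data under $a_j$ from the data under $a=0$ is at most $Cc_1^2nh_1^{2\lambda+1}=Cc_1^2\log n$. By Fano's inequality, the average probability of identifying $j$ is at most $Cc_1^2+o(1)$.

It remains to obtain the rate $\varepsilon\Lambda_n^{1/2}$. As $\Lambda_n$ is nondecreasing, we may assume that $\Lambda_n\to\infty$.

*Step 2: the prior.* Fix a large $R\ge1$ and let $D=\lfloor e^{\lambda\Lambda_n/40}\rfloor$. By (2),
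$$
D^r\le(nA_r^r)^{\lambda/40}\quad\text{for all }r\ge1 .\tag{3}
$$
Choose $J$ with $2^J\le n^{1/(2\lambda+1)}<2^{J+1}$. Put $m_*=\lceil2^{-J}n\rceil\asymp\varepsilon^{-2}$ and $T=2^Jm_*/n\in[1,2]$. Let $\mathcal D_j$ be the partition of $[0,T]$ into $2^j$ equal intervals. We call the endpoints of the intervals in $\mathcal D_J$ *grid times*. Those in $[0,1]$ are observation times.

Let $e_U$ be the tent function of height one on $U$, and let $\varsigma_j=c_12^{-\lambda(J+j)/2}$. Define
$$
a(t)=\varsigma_0\vartheta_0\frac tT+\sum_{j<J}\varsigma_j\sum_{U\in\mathcal D_j}\vartheta_Ue_U(t),\qquad
g(x)=\varepsilon\sum_{l=1}^D\Big\{\vartheta_l'\Big(\cos\frac{lx}R-1\Big)+\vartheta_l''\sin\frac{lx}R\Big\}.
$$
The coordinates of the vector $\vartheta$ are independent, with density $\pi(z)\propto(1-z^2)_+^4$.

The $\lambda$-Hölder constant of $a$ is at most $C\sum_{j<J}\varsigma_j2^{j\lambda}\le Cc_1$, and $\|a\|_\infty\to0$. Since $\varepsilon\le n^{-\lambda/3}$, (3) gives $\|g\|_\infty\le3\varepsilon D\to0$ and $\|g^{(r)}\|_\infty\le2\varepsilon D^{2r}\le A_r^r$. Thus Assumption 1 holds for a small fixed $c_1$.

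*Step 3: a direction that depends on the data.* Let $\bar X$ be the maximum of $X$ over the grid times in $[0,1]$, attained at $t^*$. Let $\mathcal E$ be the event that $\bar X\ge1/R$ and that all observations lie in $[-R,R]$. For large $R$ and $n$, $\mathbb Q(\mathcal E^c)$ is uniformly small. On $\mathcal E^c$ put $\psi=0$, and on $\mathcal E$ put
$$
\psi(x)=\sum_{l=1}^D\frac1l\Big(\cos\frac{l(x-\bar X)}R-\cos\frac{l\bar X}R\Big).
$$
Partial sums of $\sin ly$ and of $l^{-1}\cos ly$ are bounded by $1/|\sin(y/2)|$. Hence, on $\mathcal E$,
$$
\psi(\bar X)\ge\log D-\pi R^2,\qquad |\psi'(x)|\le\frac{C}{D^{-1}+|x-\bar X|}\quad(|x|\le R).\tag{4}
$$
Let $\phi$ be the linear interpolant of $\psi(X_{t\wedge1})$ between the grid times. Since $\phi(0)=0$, there is a vector $u=u(\mathcal X_n)$ such that replacing $\vartheta$ by $\vartheta+zu$ replaces $(a,g)$ by $(a-z\phi,\,g+z\psi)$.

Let $o(U)$ be the oscillation of $\psi$ on the convex hull of the observations made at times in $U$, with $o(U)=0$ if there are none. For $U\in\mathcal D_j$, the coordinate $u_U$ is at most $o(U)/\varsigma_j$ in absolute value. Likewise $|u_0|\le o([0,T])/\varsigma_0$. The two coordinates at frequency $l$ are bounded by $1/(l\varepsilon)$.

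*Step 4: the oscillations.* Let $\Xi_U\ge1$ be the average of $1+\xi_i^2$ over the increments in $U$, with $\Xi_U=1$ if there are none. We claim that
$$
\sum_{U\in\mathcal D_j}\sup_\vartheta\mathbb E_\vartheta\big[\Xi_U\,o(U)^2\big]\le
\begin{cases}CD^2,&j<J/2,\\ C\log D,&J/2\le j\le J.\end{cases}\tag{5}
$$
By (4), each summand is at most $CD^22^{-j}$. This proves the first case.

For the second, let $\Omega$ be the event that $B$ oscillates by at most $1/D$ on every time interval of length $2^{1-J/2}$. We have $D\le Cn^{1/40}$ and $2^{-J/2}\le Cn^{-1/6}$, so $\mathbb Q(\Omega^c)$ decreases faster than any power of $n$. As $o(U)\le C\log D$, the contribution of $\Omega^c$ is negligible.

Write $U\cap[0,1]=[t,t']$ and
$$
G^-=\max_{[0,t]}B-B_t,\qquad G^+=\max_{[t',1]}B-B_{t'} .
$$
On $\Omega$, every $x$ in the range of $X$ over $[t,t']$ satisfies $F(\bar X)-F(x)\ge\max(G^-,G^+)-2/D$. By (4),
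$$
o(U)\le C\,\frac{\operatorname{osc}_{[t,t']}B}{D^{-1}+G^-+G^+}.
$$
The variables $G^-$ and $G^+$ are independent of each other and of the increments in $U$. They are half-normal, with joint density at most $C/\sqrt{t(1-t')}$. Since $\int_0^1\!\int_0^1(D^{-1}+x+y)^{-2}\,dx\,dy\le C\log D$, the summand in (5) is at most
$$
C2^{-j}\frac{\log D}{\sqrt{t(1-t')}}
$$
apart from the negligible term. For the at most three intervals with $t=0$ or $t'>1-2^{-j}$, we use instead $CD^22^{-j}\le C$. The remaining bounds form a Riemann sum of order $\log D$. This proves (5).

*Step 5: the information in the direction $u$.* Let $p(\vartheta,\mathcal X_n)$ be the joint density of parameter and data, and let $\partial_u$ denote differentiation in $\vartheta$ along $u$. For fixed data, $u$ is a constant vector, and $p$ is $C^2$ with compact support in $\vartheta$. Therefore $\int\partial_u^2p\,d\vartheta=0$, and
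$$
\mathcal I:=\mathbb E(\partial_u\log p)^2=\mathbb E\big(-\partial_u^2\log p\big).
$$
Up to a constant, the log-likelihood equals $-\frac12\sum_i\{\mathsf v_i+e^{\mathsf w_i-\mathsf v_i}+g(X_{t_i})\}$, where
$$
\mathsf v_i=\log\int_{t_{i-1}}^{t_i}e^a,\qquad
\mathsf w_i=2\log\Big|\int_{X_{t_{i-1}}}^{X_{t_i}}e^{-g/2}\Big|,\qquad e^{\mathsf w_i-\mathsf v_i}=\xi_i^2 .
$$
Suppose that increment $i$ lies in $U\in\mathcal D_J$. Then $-\partial_u\mathsf v_i$ and $\partial_u^2\mathsf v_i$ are a weighted mean and variance of $\phi$ on $[t_{i-1},t_i]$. Similarly, $-\partial_u\mathsf w_i$ and $2\partial_u^2\mathsf w_i$ are a weighted mean and variance of $\psi$ between $X_{t_{i-1}}$ and $X_{t_i}$. All the values involved lie in one interval of length $o(U)$. The term $g(X_{t_i})$ is linear in $\vartheta$. Hence the likelihood contributes at most
$$
\mathbb E\sum_{U\in\mathcal D_J}m_*\Xi_U\,o(U)^2\le C\varepsilon^{-2}\log D
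$$
to $\mathcal I$.

The function $-(\log\pi)''$ is nonnegative and $\pi$-integrable. Conditioning on $\vartheta$, we see that the prior contributes at most $C\sum_\iota\sup_\vartheta\mathbb E_\vartheta u_\iota^2$, the sum being over all coordinates. We have $\varsigma_j^{-2}\asymp\varepsilon^{-2}2^{-\lambda(J-j)}$. By (5), this contribution is at most
$$
C\varepsilon^{-2}\Big(2^{-\lambda J/2}D^2+\log D+\sum_ll^{-2}\Big).
$$
Finally $2^{-\lambda J/2}D^2\le Cn^{-\lambda/6+\lambda/20}$, so that $\mathcal I\le C\varepsilon^{-2}\log D$.

*Step 6: conclusion.* Condition on any randomisation in the estimator, and put
$$
\Theta=a(t^*)-\log\big(\hat s^2(t^*)\vee\tfrac14\big).
$$
For fixed data in $\mathcal E$, this is affine in $\vartheta$, and $\partial_u\Theta=-\psi(\bar X)\le-\frac12\log D$. Let $\Psi(x)$ be $x$ clipped to $[-\tau,\tau]$. Integration by parts gives
$$
\tfrac12\log D\int 1\{|\Theta|<\tau\}\,p\,d\vartheta
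\le\Big|\int\Psi(\Theta)\,\partial_up\,d\vartheta\Big|\le\tau\int|\partial_up|\,d\vartheta .
$$
Integrate over the data and use the Cauchy–Schwarz inequality. The joint probability of $\{|\Theta|<\tau\}\cap\mathcal E$ is then at most $2\tau\sqrt{\mathcal I}/\log D$. For $\tau=c\,\varepsilon\sqrt{\log D}$, this is at most $Cc$.

Since $\|a\|_\infty\to0$, the inequality $|\hat s^2(t^*)-s_0^2(t^*)|<\tau/4$ implies $|\Theta|<\tau$. As $\log D\asymp\Lambda_n$, the theorem follows by choosing first $R$ large and then $c$ small. ∎

For the upper bound we need two lemmas. Let $I$ be the range of the continuous path $X$ on $[0,1]$. For $x\in I$, let $\partial(x)$ be the distance from $x$ to the boundary of $I$, and put $I_\delta=\{x\in I:\partial(x)\ge\delta\}$. Let $d(y)$ be the distance from $y$ to the nearest node. Let $\mathcal S$ be the $\sigma$-field generated by the values of $X$ at the ends of the blocks. The nodes, $d$ and $\mathsf A$ are $\mathcal S$-measurable.

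**Lemma 1.** *Under $\mathbb Q$:*

(a) $\max_Id=O_P(\sqrt h)$.

(b) $\int_{I_\delta}d=O_P(h\log(1/\delta))$ *for any deterministic $\delta=\delta_n\le1/2$.*

(c) $\sup_{0<\delta\le1/2}\delta^{1/4}\int_{I_\delta}d=O_P(h)$.

**Lemma 2.** *Under $\mathbb Q$, on an enlarged probability space, the retained blocks satisfy*
$$
\hat\gamma_k=g'(z_k)+\nu_k+\zeta_k .
$$
*Given $\mathcal S$, the $\nu_k$ are independent and centred, with fourth moments at most $C\varepsilon^4/h^2$. Moreover, $\|\mathsf A\zeta\|^2=O_P(\varepsilon^2/h)$.*

**Proof of Theorem 2.** By Proposition 1, it suffices to bound the error of a posterior draw in probability under $\mathbb Q$.

*Step 1: the error of $\hat g$.* Let $w_k(x)=\int_0^x1\{k(y)=k\}\,dy$ and $\mathcal R(x)=h^{-1}|\int_0^xd|$. The integral of $|y-z_k|$ over an interval of length $w$ is at least $w^2/4$. Hence
$$
\|w(x)-w(x')\|^2\le4\Big|\int_x^{x'}d\Big|.\tag{6}
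$$
We insert the three terms of Lemma 2 into $\hat g(x)=w(x)^\top\mathsf A\hat\gamma$.

Consider first $(g'(z_k))_k$. If $\lambda<1/2$, nodes of blocks in the same cell differ by at most $\varepsilon+\sqrt h\le C\varepsilon$. Thus $\mathsf A$ changes each entry by at most $C\varepsilon$. Between consecutive nodes, the integral of $g'(z_{k(y)})$ is the trapezoidal rule for $g'$, whose error is at most $C$ times the cube of the gap. At most two incomplete pieces remain, each contributing at most $C(\max_Id)^2$. By Lemma 1(a), this term equals $g(x)+O_P(\varepsilon)$, uniformly on $I$.

By (6) and the Cauchy–Schwarz inequality, $|w(x)^\top\mathsf A\zeta|\le O_P(\varepsilon)\sqrt{\mathcal R(x)}$, simultaneously for all $x$.

For $Z(x)=w(x)^\top\mathsf A\nu$ and $x,x'$ of the same sign, Lemma 2 and (6) give
$$
\mathbb E\big[|Z(x)-Z(x')|^4\mid\mathcal S\big]\le C\varepsilon^4|\mathcal R(x)-\mathcal R(x')|^2 .
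$$
Kolmogorov's continuity theorem, in the parameter $\mathcal R$, yields
$$
\mathbb E\sup\{Z(x)^4:\mathcal R(x)\le T\}\le C\varepsilon^4T^2\quad\text{for every }T>0.\tag{7}
$$
Summing over $T=2^j$, $j\ge0$, with weights $2^{-4j}$, we also get $\sup_x|Z(x)|/(1+\mathcal R(x))=O_P(\varepsilon)$.

We have $1/\partial(0)=O_P(1)$. By (7) and Lemma 1(b) for the first bound, and Lemma 1(c) for the second,
$$
\sup_{I_{\delta_1}}|\hat g-g|=O_P\big(\varepsilon\sqrt{\log(1/\delta_1)}\big),\qquad
\sup_{x\in I}\partial(x)^{1/4}|\hat g(x)-g(x)|=O_P(\varepsilon).\tag{8}
$$

*Step 2: the error of $\tilde g$.* On $[X_{\max}-\delta_0,X_{\max}]$, a Taylor polynomial $q_0$ of degree less than $r_n$ approximates $g$ to within $(A_{r_n}\delta_0)^{r_n}\le1/n$. On the fitting interval, the fitted polynomial $q$ satisfies $\sup|q-q_0|\le2\sup|\hat g-q_0|$.

A. A. Markov's inequality states that a polynomial of degree at most $r$ on an interval of length $\delta_0$ has derivative bounded by $2r^2/\delta_0$ times its supremum there. By the choice of $\delta_1$, the supremum of $|q-q_0|$ on the whole interval is at most twice that on the fitting interval. The lower end is treated alike. Since $\log(1/\delta_1)\le C(\Lambda_n+\log\log n)$,
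$$
\max_i|\tilde g-g|(X_{t_i})=O_P\big(\varepsilon\sqrt{\Lambda_n+\log\log n}\big)=O_P(\rho_n).\tag{9}
$$

On the two extrapolated pieces, $\partial(x)\le\delta_1+O_P(n^{-1/3})=O_P(\log^{-2}n)$. Also $\rho_n\le C\varepsilon\sqrt{\log n}$. Thus the second bound in (8) holds for $\tilde g$ at all observations. The distances from $B_t$ to its running maximum and minimum are half-normal, so $\mathbb E\,\partial(X_t)^{-1/2}\le Ct^{-1/4}$. Consequently
$$
\frac1n\sum_{i=1}^n(\tilde g-g)^2(X_{t_i})=O_P(\varepsilon^2).\tag{10}
$$

*Step 3: the posterior.* By the mean value theorem, $Y_i^2=V_i\xi_i^2e^{g(X_i^*)}$ for some $X_i^*$ between $X_{t_{i-1}}$ and $X_{t_i}$. Put $\Delta_i=g(X_i^*)-\tilde g(X_{t_i})$. As $\max|Y_i|=o_P(\varepsilon)$, the bounds (9) and (10) hold for the $\Delta_i$. A posterior draw is
$$
\theta_j=\Big(2\beta+\sum_{i\in\text{bin }j}nV_i\xi_i^2e^{\Delta_i}\Big)\Big/\chi_j,
$$
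where the $\chi_j$ are independent chi-squared variables with $2\alpha+m_j'$ degrees of freedom.

Let a bar denote an average over bin $j$. With probability tending to one, $\max|\Delta_i|\le1$, and $\overline{\xi^4}\le4$ and $\chi_j\ge m_j'/2$ for all $j$. Then, for $t$ in bin $j$,
$$
|\theta_j-s_0^2(t)|\le C\Big\{N'^{-\lambda}+\frac1{m'}+\big|\overline{\xi^2}-1\big|+\Big|\frac{\chi_j}{m_j'}-1\Big|+\big(\overline{\Delta^2}\big)^{1/2}\Big\}.
$$
By chi-squared tail and moment bounds, the third and fourth terms have maximum $O_P(\sqrt{\log n/m'})$ over $j$, and root mean square $O_P(m'^{-1/2})$. Both assertions now follow from (9) and (10). For the posterior mean, replace $\chi_j$ by $2\alpha-2+m_j'$. ∎

**Proof of Corollary 1.** In (b), $\Lambda_n\asymp\log n$. In (c), $\Lambda_n=\inf_r(r^{p-1}+r^{-1}\log n)\asymp(\log n)^{1-1/p}$.

For (a), put $l_n=(\log n)^{1/(2\lambda+1)}$. We must decide when $\Lambda_n=O(l_n^{2\lambda})$. If $\log A_r=O(r^{2\lambda})$, take $r=\lceil l_n\rceil$ in (2). Conversely, if $\Lambda_n=O(l_n^{2\lambda})$, then $r_n\ge cl_n$ and $\log A_{r_n}\le Cl_n^{2\lambda}$. Given a large $r$, choose $n$ with $r\le cl_n\le2r$. Monotonicity gives $\log A_r\le Cr^{2\lambda}$. ∎

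## Appendix A. Proofs of the technical lemmas

### A.1. Proof of Lemma 1

Rescale $B$ by $h^{-1/2}$ and run it in its own clock. We obtain a standard Brownian motion $S$, with the blocks corresponding to steps $0=\tau_0<\dots<\tau_N$ whose lengths lie in a fixed compact subset of $(0,\infty)$.

Call a step *short* if the increment of $S$ over it is at most $c_2=e^{-K/2}$ in absolute value. The corresponding block is then retained. Its node is within $Ch$ of the image, under $\Phi(\sqrt h\,\cdot)$, of the *midpoint* $(S_{\tau_{k-1}}+S_{\tau_k})/2$. Let $d_0$ be the distance to the set of midpoints of short steps. Then
$$
d(\Phi(\sqrt h\,y))\le C\sqrt h\,d_0(y)+Ch .
$$

Let $d^*$ be the distance to the same set enlarged by $S_0$ and $S_{\tau_N}$. Steps are short independently, with probability bounded below, so $d_0$ is $O_P(1)$ at these two points. On the range of $S$, the functions $d_0$ and $d^*$ differ by $O_P(1)$, and only within distance $\max d^*$ of these points. It therefore suffices to prove the rescaled assertions for $d^*$.

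*Step 1: avoiding an interval.* Let $u\le1$, and start $S$ at $y+x$ at the beginning of a step. Kill it at the first short step whose midpoint is within $u$ of $y$. We claim that the probability $q_j$ of surviving $j$ steps satisfies
$$
q_j\le C(|x|+1/u)/\sqrt{j+1}.\tag{11}
$$

Let $\chi(x)=|x|+1-e^{-|x|}$. The increment over two steps is $N(0,v)$, with $v$ bounded above and below. The expected change of $\chi$ under this increment is at most
$$
-e^{-|x|}(e^{v/2}-1)+Ce^{-cx^2}.
$$
This is negative for $|x|>C_0$, for some constant $C_0$, and bounded otherwise.

From $|x|\le C_0$, the probability of being killed within two steps is at least $cu$. Indeed, let the first step end at $y+x_1$ with $|x_1|\le c_2/8$, and let the second increment be within $2\min(u,c_2/8)$ of $-2x_1$.

It follows that, for a large constant $C_1$, the process $\{\chi(S-y)+C_1/u\}1\{\text{alive}\}$ is a supermartingale along even steps. Put $\mathcal V=|x|+1/u$. Then $\mathbb E[|S-y|;\text{alive}]\le C\mathcal V$ after any even number of steps.

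For small $c$, given the first $j$ steps, the position after $2j$ steps is within $c\sqrt j$ of $y$ with probability at most $1/2$. Hence $q_{2j}\le C\mathcal V/\sqrt j+q_j/2$. So $\sqrt j\,q_j\le C\mathcal V$ along powers of two, and (11) follows by monotonicity.

*Step 2: a one-sided bound.* Let $p_N(y,u)$ be the probability that $S$ visits $y$ by time $\tau_N$, while $S_{\tau_N}$ and all midpoints of short steps are farther than $u$ from $y$. We show that, for all $u>0$ and $N\ge1$,
$$
p_N(y,u)\le Cu^{-1}e^{-cu}\,\tau_N^{-1/2}e^{-y^2/(2\tau_N)}.\tag{12}
$$
Continue the steps beyond $\tau_N$ with unit length, and condition on the path up to the hitting time $T_y<\tau_N$. Let $\tau'$ be the end of the first $j=\lceil u\rceil$ complete steps after $T_y$, and put $G=\max_{[T_y,\tau']}|S-y|$.

On the event in question, either $G>u$, or $\tau'<\tau_N$ and none of these $j$ steps is short. The union of these two alternatives has conditional probability at most $Ce^{-cu}$. Apply (11), with $u\wedge1$, to the $j'\ge0$ steps between $\tau'$ and $\tau_N$. We have $\tau_N-T_y\le C(j+1)(j'+1)$, and the conditional second moment of $G$ is at most $Cj$. By the Cauchy–Schwarz inequality, the conditional probability of the event is at most
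$$
Cu^{-1}e^{-cu}(\tau_N-T_y)^{-1/2}.
$$
Decomposing the Brownian transition density at $T_y$ gives $\mathbb E[(t-T_y)^{-1/2};T_y<t]=t^{-1/2}e^{-y^2/(2t)}$. This proves (12).

Let $H(u)$ be the Lebesgue measure of the visited levels $y$ with $d^*(y)>u$. By (12), and since the range has expected length $O(\sqrt N)$,
$$
\mathbb EH(u)\le C\min\big(\sqrt N,\ u^{-1}e^{-cu}\big).\tag{13}
$$
In particular, the integral of $(d^*)^2$ over the range has bounded expectation. The function $d^*$ is $1$-Lipschitz and vanishes at $0$, so this integral is at least $(\max d^*)^3/3$. This proves (a).

*Step 3: a two-sided bound.* For a visited level $y$, let $\tau_N\,\omega(y)$ be the time between the first and the last visit. Put $\omega=0$ elsewhere, and
$$
H^\omega(u)=\int\omega(y)1\{d^*(y)>u\}\,dy .
$$
For $0<k<N$, the paths run forwards and backwards from $\tau_k$, centred at $S_{\tau_k}$, are independent Brownian motions. Apply (12) to each. The expected measure of the levels with $d^*>u$ that are visited both before and after $\tau_k$ is at most
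$$
\frac{C}{u^2\sqrt{k(N-k)}}\int e^{-cy^2/k-cy^2/(N-k)}\,dy\le\frac C{u^2\sqrt N}.
$$
For each visited $y$, $N\omega(y)$ is at most a constant times one plus the number of such $k$. Together with (13), this gives
$$
\mathbb EH^\omega(u)\le Cu^{-2}N^{-1/2}.\tag{14}
$$

*Step 4: a lower bound for $\omega$.* Rescale $S$ to a standard Brownian motion on $[0,1]$. We claim that there is an almost surely finite functional $\Xi$ of this path such that $\omega(y)\ge\delta^3/\Xi$ whenever $y$ is in the range and at distance at least $\delta\le1$ from its boundary.

A level above both endpoints is visited before and after the time of the maximum. For such levels the claim follows from $1/3$-Hölder continuity. Levels below both endpoints are treated in the same way.

The closed interval between the endpoints lies almost surely in the interior of the range. For each level $y$ in it, there are three times at which $S-y$ has strictly alternating signs. Otherwise there would be $t\in(0,1)$ with $S\le S_t$ on $[0,t]$ and $S\ge S_t$ on $[t,1]$, or the reverse. Almost surely, Brownian motion has no such point of increase or decrease (Dvoretzky, Erdős and Kakutani, 1961). The same three times bound $\omega$ away from zero in a neighbourhood of $y$. Compactness proves the claim.

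*Step 5: conclusion.* Return to the scale of Steps 1–3 and put $u_0=\delta^{-3}N^{-1/2}$. By Step 4, the integral of $d^*$ over the levels corresponding to $I_\delta$ is at most $C(1+\Xi)Z_\delta$, where
$$
Z_\delta=\int_0^{u_0}H(u)\,du+\delta^{-3}\int_{u_0}^\infty H^\omega(u)\,du .
$$
By (13) and (14), $\mathbb EZ_\delta\le C\log(1/\delta)$. The law of $\Xi$ depends neither on $n$ nor on the parameters. This proves (b). Part (c) follows from $\mathbb E\sum_{j\ge1}2^{-j/4}Z_{2^{-j}}\le C$. ∎

### A.2. Proof of Lemma 2

Write $Z=\mathcal O(\delta)$ if, for each $p\ge1$, there is an event $E$ with $\mathbb Q(E^c)\le C_pn^{-p}$ and $\mathbb E|Z|^p1_E\le C_p\delta^p$. For vectors this is meant uniformly over the entries. The notation is stable under sums, products, block averages and $\mathsf P$. Products and powers of vectors are taken entrywise.

Fix a block, index it by $i=1,\dots,m$, and allow $m$ to denote its actual size. Let $V=\sum V_i\asymp h$, and put
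$$
e_i=\sqrt{V_i/V},\quad \eta=\sum_i e_i\xi_i,\quad \mathbf b_i=\sum_{l\le i}e_l\xi_l-\frac\eta2,\quad
\mathbf u_i=me_i^2\xi_i^2-1,\quad \ell_i=\frac{i-1/2}m-\frac12 .
$$
Hölder continuity gives $me_i^2=1+O(\varepsilon)$. The variables $\eta$ of the different blocks generate $\mathcal S$. On a retained block, $|\eta|\le C$.

*Step 1: two estimates.* For fixed integers $j,j'\ge0$,
$$
\langle\mathbf u,\ell^j\mathbf b^{j'}\rangle=\mathcal O(\varepsilon),\qquad
\langle\xi,\ell^j\mathbf b^{j'}\rangle=\mathcal O(\varepsilon),\qquad
1/|\mathsf P\mathbf b|=\mathcal O(1).\tag{15}
$$
For the first two bounds, replace $\mathbf u_i$ by $\xi_i^2-1$ and $\mathbf b_i$ by $\sum_{l<i}e_l\xi_l-\eta/2$, at a cost $\mathcal O(\varepsilon)$. Expand in powers of $\eta$ and apply Burkholder's inequality.

For the third, fix $p$ and take $p$ vectors with disjoint supports, each equal to $1,-2,1$ on three consecutive runs of $\lfloor m/(3p)\rfloor$ indices. They are orthogonal to affine sequences. Their inner products with $\mathbf b$ are independent normal variables with variances bounded below, and are at most $2|\mathsf P\mathbf b|$ in absolute value. Hence $\mathbb Q(|\mathsf P\mathbf b|\le t)\le C_pt^p$.

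*Step 2: expansion.* Let $z$ be the image under $\Phi$ of the midpoint of the two end values of $B$, so that $z=z_k+\mathcal O(h)$. Put
$$
\sigma=f_0(z)\sqrt V,\qquad \gamma=g'(z),\qquad \gamma_2=\tfrac12\big(g''(z)+\gamma^2\big).
$$
We may subtract $z$ from $\mathbf x$ and rescale $\mathbf y$ without changing $\hat\gamma_k$. The first four derivatives of $\Phi$ and the first three of $e^g$ are bounded. Also $h^{3/2}+n^{-1/2}\le C\varepsilon\sqrt h$. Taylor's formula therefore gives
$$
\mathbf x=\sigma\mathbf b+\kappa_2h\,\mathbf b^2+\kappa_3h^{3/2}\mathbf b^3+\mathcal O(h^2),\qquad
\mathbf y=(\mathbf 1+\mathbf u)\big(\mathbf 1+\gamma\mathbf x+\gamma_2\mathbf x^2\big)+\mathcal O(\varepsilon\sqrt h),
$$
with bounded random scalars $\kappa_2,\kappa_3$. The projection $\mathsf P$ subtracts multiples of $\mathbf 1$ and $\ell$. Using (15) and $h\le C\varepsilon$, we obtain
$$
\begin{aligned}
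\langle\mathsf P\mathbf x,\mathbf y\rangle&=\sigma\langle\mathsf P\mathbf b,\mathbf u\rangle+\gamma|\mathsf P\mathbf x|^2+\gamma_2\sigma^3\langle\mathsf P\mathbf b,\mathbf b^2\rangle+\mathcal O(h\varepsilon),\\
|\mathsf P\mathbf x|^2&=\sigma^2|\mathsf P\mathbf b|^2\big(1+\mathcal O(\sqrt h)\big),\\
\langle\mathbf 1,\mathbf y\rangle&=1+\langle\mathbf 1,\mathbf u\rangle+\gamma\sigma\langle\mathbf 1,\mathbf b\rangle+\mathcal O(\varepsilon\sqrt h+h).
\end{aligned}
$$
Define
$$
\Gamma(\xi)=\frac{\langle\mathsf P\mathbf b,\mathbf u\rangle}{|\mathsf P\mathbf b|^2(1+\langle\mathbf 1,\mathbf u\rangle)} .
$$
This is an odd function of $\xi$, and it is $\mathcal O(\varepsilon)$. With $\sigma^-=f_0(X_k^-)\sqrt V=\sigma(1+\mathcal O(\sqrt h))$, division gives
$$
\hat\gamma_k=g'(z_k)+\frac{\Gamma(\xi)}{\sigma^-}
+\sigma\Big\{\gamma_2\frac{\langle\mathsf P\mathbf b,\mathbf b^2\rangle}{|\mathsf P\mathbf b|^2}-\gamma^2\langle\mathbf 1,\mathbf b\rangle\Big\}+\mathcal O(\varepsilon).\tag{16}
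$$

*Step 3: decoupling from $\mathcal S$.* For each block take a new independent standard normal variable $\eta'$, and put $\xi'=\xi+(\eta'-\eta)e$. The vectors $\xi'$ are standard normal, and independent of each other and of $\mathcal S$. Let primes denote quantities computed from $\xi'$. Then
$$
\mathbf b'-\mathbf b=(\eta'-\eta)(\ell+\mathbf d),\qquad
\mathbf u'-\mathbf u=2(\eta'-\eta)m^{-1/2}\xi+\mathcal O(\varepsilon^2),
$$
where $\mathbf d$ is deterministic with entries $O(\varepsilon)$.

We have $\mathsf P\ell=0$. By independence of the entries of $\mathbf u'$, $\langle\mathsf P\mathbf d,\mathbf u'\rangle=\mathcal O(\varepsilon^2)$. By (15), $\langle\mathsf P\mathbf b,\mathbf u'-\mathbf u\rangle=\mathcal O(\varepsilon^2)$. The denominators of $\Gamma(\xi)$ and $\Gamma(\xi')$ differ by $\mathcal O(\varepsilon)$. Hence
$$
\mu_k:=\frac{\Gamma(\xi)-\Gamma(\xi')}{\sigma^-}=\mathcal O(\varepsilon^2/\sqrt h).
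$$

Let $\bar\xi'$ be the average of $\xi'$, and define the discrete bridge
$$
\mathbf v_i=m^{-1/2}\Big\{\sum_{l<i}(\xi_l'-\bar\xi')+\tfrac12(\xi'_i-\bar\xi')\Big\}.
$$
Then $\mathbf b=\mathbf v+\eta\ell+\mathcal O(\varepsilon)$. Up to $\mathcal O(\varepsilon)$, the braces in (16) equal
$$
\gamma_2(T_0+2\eta T_1+\eta^2T_2)-\gamma^2\langle\mathbf 1,\mathbf v\rangle,\qquad
T_j=\frac{\langle\mathsf P\mathbf v,\ell^j\mathbf v^{2-j}\rangle}{|\mathsf P\mathbf v|^2}=\mathcal O(1).
$$
The law of $\mathbf v$ is invariant under a change of sign and under reversal of the indices. The first operation changes the signs of $T_0$, $T_2$ and $\langle\mathbf 1,\mathbf v\rangle$. The second commutes with $\mathsf P$ and sends $\ell$ to $-\ell$, so it changes the sign of $T_1$. Thus these four variables and $\Gamma(\xi')/\varepsilon$ are symmetric, $\mathcal O(1)$ and functions of $\xi'$.

Clip these five variables at $\pm n$. This preserves their symmetry, makes their fourth moments bounded, and alters (16) only on an event of superpolynomially small probability. With the clipped variables, set
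$$
\nu_k=\frac{\Gamma(\xi')}{\sigma^-}+\sigma\big\{\gamma_2(T_0+2\eta T_1+\eta^2T_2)-\gamma^2\langle\mathbf 1,\mathbf v\rangle\big\}.
$$
The coefficients are $\mathcal S$-measurable, $\eta$ is bounded on retained blocks, and $\sigma\le C\varepsilon/\sqrt h$. So $\nu_k$ has the stated properties, and $\zeta_k=\mu_k+\mathcal O(\varepsilon)$.

*Step 4: the remainder.* A vector of at most $N$ entries that are $\mathcal O(\varepsilon)$ has squared norm $O_P(\varepsilon^2/h)$. If $\lambda\ge1/2$, then $\mu_k=\mathcal O(\varepsilon)$ and the proof is complete.

Let $\lambda<1/2$. Clip $\mu_k$ at $\pm\bar\mu$, where $\bar\mu=\varepsilon^{7/4}/\sqrt h$. Again this has an effect only with superpolynomially small probability. Let $\mathcal H_k$ be generated by all variables of the earlier blocks and by the indicator that block $k$ is retained.

Given the earlier blocks, $\mu_k$ is odd in $(\xi,\eta')$. Retention means that $\eta$ lies in an interval with endpoints $\pm\sqrt h/\sigma^-+O(\sqrt h)$. This event has probability bounded below, and differs from a symmetric event by one of probability $O(\sqrt h)$. On retained blocks, therefore,
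$$
|\mathbb E[\mu_k\mid\mathcal H_k]|\le C\sqrt h\,\bar\mu\le C\varepsilon .
$$
Move this conditional mean into the $\mathcal O(\varepsilon)$ term. The $\mu_k$ of the retained blocks are then martingale differences bounded by $2\bar\mu$.

The cell of $X_k^-$ is $\mathcal H_k$-measurable. By Azuma's inequality, the sum of the $\mu_k$ over the first $l$ retained blocks in a given cell is at most $2\bar\mu\sqrt l\log n$ in absolute value, except with probability $2e^{-(\log n)^2/2}$. Take a union bound over $l\le N$ and over the cells with index $|j|\le n$. Only $O_P(1/\varepsilon)$ cells are occupied, and each contributes at most $4\bar\mu^2\log^2n$ to $\|\mathsf A\mu\|^2$. Thus
$$
\|\mathsf A\mu\|^2=O_P\big(\varepsilon^{5/2}h^{-1}\log^2n\big)=O_P(\varepsilon^2/h).\qquad∎
$$
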